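# CAUSAL SOLUTIONS OF AUTOREGRESSIONS WITH CONVEX VOLATILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which moment of a stationary heteroscedastic autoregression forces it to be a function of its own innovations. The models have finite order, an affine conditional mean, a positive convex Lipschitz volatility and centered iid innovations. If a stationary solution with finite mean exists, then so does a causal one, and the two have the same law when the innovations have a positive density. For ARCH-type volatilities and no intercept, a finite mean alone implies uniqueness, causality and geometric moment contraction. No contraction or symmetry condition is imposed. The first moment is critical: for every $p<1$ we construct a geometrically ergodic AR(1)-ARCH(1) model, with an intercept and smooth centered innovations, whose solution has a finite $p$th moment and is not causal.

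**Keywords:** ARCH; Causal process; Convex order; Geometric moment contraction; Kernel estimation; Lyapunov exponent.

## 1 Introduction

Let $\varepsilon,\varepsilon_n$, $n\in\mathbb Z$, be independent and identically distributed (iid) random variables, and consider the recursion
$$X_n=a_0+\sum_{i=1}^q a_iX_{n-i}+\varepsilon_n\,\sigma(X_{n-1},\dots,X_{n-q}).\tag{1}$$
The leading example is the autoregression with ARCH errors, or double autoregression, in which
$$\sigma(z)=(b_0^2+b_1^2z_1^2+\dots+b_q^2z_q^2)^{1/2},\qquad b_0>0.\tag{2}$$
A *stationary solution* is a strictly stationary sequence $(X_n,\varepsilon_n)$ satisfying (1), with $\varepsilon_n$ independent of $(X_k,\varepsilon_k)_{k<n}$. It is *causal* if, for a measurable $F$,
$$X_n=F(\dots,\varepsilon_{n-1},\varepsilon_n).\tag{3}$$
Let $X_n'$ be obtained from (3) by replacing $(\varepsilon_k)_{k\le0}$ with an independent copy. *Geometric moment contraction* means that
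$$\mathbb E|X_n-X_n'|^\alpha\le C\rho^n\quad\text{for some }\alpha>0,\ \rho<1.\tag{4}$$

Wu (2003) builds a theory of kernel estimation on (3) and (4), and these properties underlie much later work on functional dependence (Wu (2005), Shao and Wu (2007)). In Section 3.1 of Wu (2003), (3) is taken to follow by iteration once a stationary distribution exists. His Example 1, the case $q=1$ of (2), then contrasts a contraction condition, which gives (4), with a first moment drift condition, which gives mixing. This suggests a question. The stationary distribution describes one trajectory, whereas (3) and (4) concern two trajectories driven by the same noise. *Can a moment of the stationary distribution force causality, and if so, which moment?*

The usual route to (3) and (4) is contraction on average; see Diaconis and Freedman (1999), Wu and Shao (2004), Shao and Wu (2007), Doukhan and Wintenberger (2008) and Debaly and Truquet (2019). For (2), the lagwise Lipschitz conditions of this literature require $\sum_{i\ge1}|a_i|<1$, since $a_i$ is a partial derivative at the origin. A mean square comparison of two trajectories avoids this restriction but needs a finite variance.

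Sharp conditions for ergodicity and moments are known when $\varepsilon$ has a positive density (Borkovec and Klüppelberg (2001), Cline and Pu (2004), Ling (2007)). These describe the law of the Markov chain and do not give (3). Alsmeyer, Brofferio and Buraczewski (2023) treat existence and tails for $q=1$ without densities, and leave uniqueness aside. The relation between functional dependence and synchronous coupling in ergodic autoregressions is studied by Doukhan and Truquet (2026).

We show that, for convex Lipschitz volatilities and centered innovations, the answer is the first moment. It is known that such recursions propagate convexity and are monotone in the volatility for the convex order (Hajek (1985), Pagès (2016), Jourdain and Pagès (2022)). The new step is to apply this to the *midpoint of two trajectories*. The midpoint is at least as volatile as a true solution, while averaging two distinct trajectories reduces dispersion. Comparing the two effects bounds the distance between the trajectories by expectations along a single one. In the other direction, we show that ergodicity does not imply (3), even in Wu's Example 1.

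Section 2 states the results, Section 3 gives applications, and Section 4 contains the proofs.

## 2 Main Results

Unless stated otherwise, we assume the following.

**Condition 1.** *The function $\sigma:\mathbb R^q\to(0,\infty)$ is convex and Lipschitz, $0<\mathbb E|\varepsilon|<\infty$ and $\mathbb E\varepsilon=0$.*

Let $Z_n=(X_n,\dots,X_{n-q+1})^\top$ and $\iota=(1,0,\dots,0)^\top$, and let $A$ be the companion matrix with first row $(a_1,\dots,a_q)$. Then
$$Z_n=T_{\varepsilon_n}Z_{n-1},\qquad T_ez=a_0\iota+Az+e\,\sigma(z)\iota.$$
The laws of stationary solutions correspond one to one to the invariant laws of this Markov chain. Write $Z_n(z)$ and $X_n(z)$ for the trajectory with $Z_0=z$. All trajectories use the same innovations.

### 2.1 A finite mean implies causality

**Theorem 1.** *Assume Condition 1. If (1) has a stationary solution with $\mathbb E|X_0|<\infty$, then it has a causal stationary solution with finite mean. If, in addition, the invariant law is unique, then every stationary solution is causal.*

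The invariant law is unique when $\varepsilon$ has an almost everywhere positive density, because the $q$-step transition laws are then equivalent to Lebesgue measure.

To obtain a rate, let $\sigma_0(z)=\lim_{t\to\infty}\sigma(tz)/t$. Let $Z_n^0(z)$ be the trajectory of the homogeneous recursion, in which $(a_0,\sigma)$ is replaced by $(0,\sigma_0)$, and put
$$\beta_n=\max_{|z|=1}\mathbb E|Z_n^0(z)|.$$
By homogeneity, $\beta_{n+k}\le\beta_n\beta_k$.

**Theorem 2.** *Assume Condition 1.*

*(a) Suppose that $\beta_k<1$ for some $k$. Then there are $C<\infty$ and $\rho<1$ such that, for all $n,z,z'$,*
$$\mathbb E|X_n(z)-X_n(z')|^{1/2}\le C\rho^n(1+|z|+|z'|).\tag{5}$$
*There is exactly one stationary solution. It is causal, has a finite mean and satisfies (4) with $\alpha=1/2$.*

*(b) Suppose that $a_0=0$ and $\sigma(z)>\sigma_0(z)$ for all $z$. If there is a stationary solution with finite mean, then $\beta_k<1$ for some $k$, so all conclusions of (a) hold.*

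The volatility (2) satisfies $\sigma>\sigma_0$. Under density and regularity assumptions, Cline and Pu (2004, Theorem 3.5) identify the hypothesis of (a) as the sharp condition for geometric ergodicity with a first moment. Theorem 2 shows that the same condition controls pairs of trajectories, for arbitrary centered innovations.

**Remark 1.** The strict inequality in (b) cannot be weakened to $\sigma\ge\sigma_0$. Let $X_n=\varepsilon_n\max(1,|X_{n-1}|)$, with $\varepsilon=\pm1$ equally likely. Then $X_n=\varepsilon_nW$ is a stationary solution for every $W\ge1$ independent of the innovations.

### 2.2 The first moment is critical

Consider the first order model
$$X_n=a_0+aX_{n-1}+\varepsilon_n\sqrt{b_0^2+b_1^2X_{n-1}^2},\qquad b_0,b_1>0.\tag{6}$$
Call it *regular* if the chain is geometrically ergodic and $\varepsilon$ has mean zero, variance one, moments of all orders and a positive $C^\infty$ density. Call a stationary solution *diffuse* if the conditional law of $X_0$ given all the innovations almost surely has no atoms. A diffuse solution is not causal.

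**Theorem 3.** *For every $a<0$ and $p\in(0,1)$ there is a regular model (6), with $a_0=-1$, whose stationary solution is diffuse and satisfies $\mathbb E|X_0|^p<\infty$.*

Thus no lower moment can replace the mean in Theorem 1, however small the negative coefficient $a$ may be. The next result concerns (6) without an intercept, which is Example 1 of Wu (2003).

**Theorem 4.** *Let $a_0=0$ in (6).*

*(a) If $|a|\le1$, every stationary solution is causal. Here the only assumption on $\varepsilon$ is $\mathbb P(\varepsilon\ne0)>0$.*

*(b) For every $a>1$ there is a regular model whose stationary solution is diffuse.*

These examples concern the innovations of the model itself. They do not exclude a representation by some other iid sequence. For $a_0=0$ we do not settle the case $a<-1$, nor determine the least moment that forces causality.

## 3 Applications

We take $a_0=0$ and the threshold power ARCH volatility
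$$\sigma(z)=\Big\{b_0^\delta+\sum_{i=1}^q\big[(b_iz_i^+)^\delta+(\tilde b_iz_i^-)^\delta\big]\Big\}^{1/\delta},\tag{7}$$
where $\delta\ge1$, $b_0>0$ and $b_i,\tilde b_i\ge0$. This is a monotone norm of nonnegative convex Lipschitz functions, so it is convex and Lipschitz. Setting $b_0=0$ gives $\sigma_0$, whence $\sigma>\sigma_0$. Throughout this section, $\varepsilon$ satisfies Condition 1 and a stationary solution with finite mean exists.

### 3.1 Kernel estimation

Let $\mathcal F_k=\sigma(\varepsilon_j,\,j\le k)$ and $\mathcal P_0=\mathbb E(\cdot|\mathcal F_0)-\mathbb E(\cdot|\mathcal F_{-1})$. Let $f(y|z)$ be the density of $X_1(z)$.

**Corollary 1.** *Suppose that $\varepsilon$ has a differentiable density $f_\varepsilon$ and that $f_\varepsilon(u)+(1+|u|)|f_\varepsilon'(u)|$ is bounded. Then $f(y|z)$ is bounded, and $\sup_y\|\mathcal P_0f(y|Z_n)\|_2$ decays geometrically.*

*Proof.* On $s\ge b_0$, the function $(m,s)\mapsto f_\varepsilon((y-m)/s)/s$ and its partial derivatives are bounded uniformly in $y$. So $f(y|z)$ is bounded and Lipschitz in $z$, uniformly in $y$. Hence
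$$\|\mathcal P_0f(y|Z_n)\|_2^2\le\mathbb E|f(y|Z_n)-f(y|Z_n')|^2\le C\,\mathbb E|Z_n-Z_n'|^{1/2},$$
and Theorem 2 applies. ♢

These are conditions (8) and (9) of Wu (2003) for the marginal density. His central limit theorem for the kernel density estimator therefore applies on the whole finite mean region.

### 3.2 The residual bootstrap

A bootstrap series is driven by centered residuals. Their law is discrete and usually asymmetric, so results that need a density do not apply.

**Corollary 2.** *Fix $q$ and $\delta$. Consider models whose coefficients converge to those of the given model, and whose centered innovation laws converge to that of $\varepsilon$ in the $L^1$ Wasserstein distance. All but finitely many have a unique stationary solution, which is causal, and satisfy (5) with common constants.*

*Proof.* By Theorem 2(b), choose $k$ with $\beta_k<1$ in the limit model. Couple the innovations so that they converge in $L^1$. The homogeneous maps of the $j$th model and the limit model then differ by at most $D_j|z|$, where $\mathbb ED_j\to0$. Their Lipschitz constants have bounded means. Replacing the $k$ maps one at a time shows that $\beta_k$ converges. The constants in the proof of (5) depend only on $k$, $q$, an upper bound below one for $\beta_k$, and upper bounds for the coefficients and $\mathbb E|\varepsilon|$. ♢

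## 4 Proofs

Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $Qh(z)=\mathbb Eh(T_\varepsilon z)$. Let $Q_0$ be the corresponding operator for the homogeneous recursion. Let $\mathcal C$ be the class of convex Lipschitz functions on $\mathbb R^q$, and for $h\in\mathcal C$ put
$$\Delta_h(z,z')=\tfrac12h(z)+\tfrac12h(z')-h\big(\tfrac12(z+z')\big)\ge0.$$
For $h_*(z)=\langle z_1\rangle$, the identity $\langle x\rangle''=\langle x\rangle^{-3}$ gives
$$(z_1-z_1')^2\le8\,\Delta_{h_*}(z,z')\,\max(\langle z_1\rangle,\langle z_1'\rangle)^3.\tag{8}$$

**Lemma 1.** *Assume Condition 1 and let $h\in\mathcal C$. Then $Qh\in\mathcal C$ and*
$$\mathbb E\,\Delta_h(Z_n(z),Z_n(z'))\le\Delta_{Q^nh}(z,z').\tag{9}$$
*If $h$ is $1$-Lipschitz, then $Q^nh$ is $\beta_n$-Lipschitz.*

*Proof.* The function
$$H(y,s)=\mathbb Eh(y+s\varepsilon\iota)\tag{10}$$
is jointly convex and Lipschitz. By Jensen's inequality, $H(y,s)\ge H(y,0)$, so $H$ is nondecreasing in $s\ge0$. Hence $Qh(z)=H(a_0\iota+Az,\sigma(z))$ belongs to $\mathcal C$. The same argument shows that $Q_0h\in\mathcal C$.

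With $\bar z=(z+z')/2$, convexity of $\sigma$ gives
$$\mathbb Eh\Big(\frac{T_\varepsilon z+T_\varepsilon z'}2\Big)=H\Big(a_0\iota+A\bar z,\frac{\sigma(z)+\sigma(z')}2\Big)\ge Qh(\bar z).$$
Put $\bar Z_j=(Z_j(z)+Z_j(z'))/2$. Applying this inequality conditionally to $h,Qh,\dots,Q^{n-1}h$, we obtain
$$\mathbb Eh(\bar Z_n)\ge\mathbb E\,Qh(\bar Z_{n-1})\ge\dots\ge Q^nh(\bar z),$$
which is (9).

Finally, $Z_n(z+tv)/t\to Z_n^0(v)$ as $t\to\infty$. For $t\ge1$ these vectors are bounded by a constant times $\prod_{j\le n}(1+|\varepsilon_j|)$. If $h$ is $1$-Lipschitz, convexity and dominated convergence give
$$Q^nh(z+v)-Q^nh(z)\le\lim_{t\to\infty}\frac{Q^nh(z+tv)}t\le\mathbb E|Z_n^0(v)|\le\beta_n|v|.\qquad ♢$$

Given an invariant law $\pi$, its *coupled pair* consists of two trajectories $(Z_n,Z_n')_{n\ge0}$ with common innovations and independent initial states of law $\pi$.

**Lemma 2.** *Let $\Pi$ be the conditional law of $X_0$ given all innovations, in the stationary solution with law $\pi$. For the coupled pair, the law of $(X_n,X_n')$ converges weakly to $\nu=\mathbb E(\Pi\otimes\Pi)$. The solution is causal if $\nu$ gives mass one to the diagonal, and diffuse if it gives mass zero.*

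*Proof.* Given $\varepsilon_1,\dots,\varepsilon_n$, the variables $X_n$ and $X_n'$ are independent and identically distributed. By stationarity, for bounded continuous $\phi,\psi$,
$$\mathbb E\,\phi(X_n)\psi(X_n')=\mathbb E\big\{\mathbb E[\phi(X_0)|\varepsilon_{1-n},\dots,\varepsilon_0]\;\mathbb E[\psi(X_0)|\varepsilon_{1-n},\dots,\varepsilon_0]\big\}.$$
Future innovations are independent of $(X_0,\varepsilon_0,\varepsilon_{-1},\dots)$. Martingale convergence and tightness therefore give the weak limit. The mass of the diagonal is $\mathbb E\sum_x\Pi(\{x\})^2$. ♢

When $q=1$, the coupled pair is a Feller chain on $\mathbb R^2$, so the limit $\nu$ is invariant for it.

*Proof of Theorem 1.* Let $\pi$ be an invariant law with finite mean $\mu$. Then $\mathbb ET_\varepsilon\mu=a_0\iota+A\mu=\mu$. For $h\in\mathcal C$, Jensen's inequality and Lemma 1 give
$$Q^nh(\mu)\le Q^{n+1}h(\mu)\le\int Q^{n+1}h\,d\pi=\int h\,d\pi.$$
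The choice $h(z)=(|z|-K)^+$ shows that $\{Z_n(\mu)\}$ is uniformly integrable. Let $\pi_*$ be a weak limit point of the Cesàro averages of its laws. By the Feller property, $\pi_*$ is invariant. It has mean $\mu$, and
$$\int h\,d\pi_*=\lim_nQ^nh(\mu),\qquad h\in\mathcal C.$$
For the coupled pair of $\pi_*$, (9) and Jensen's inequality now yield
$$\mathbb E\,\Delta_h(Z_n,Z_n')\le\int h\,d\pi_*-\mathbb E\,Q^nh\Big(\frac{Z_0+Z_0'}2\Big)\le\int h\,d\pi_*-Q^nh(\mu)\to0.$$
By (8) and tightness, $X_n-X_n'\to0$ in probability. By Lemma 2, the solution with law $\pi_*$ is causal. ♢

*Proof of Theorem 2.* (a) By submultiplicativity, $\beta_n$ decays geometrically. Lemma 1 with $h=|\cdot|$ gives $\mathbb E|Z_k(z)|\le\beta_k|z|+\mathbb E|Z_k(0)|$. Iteration shows that $\sup_n\mathbb E|Z_n(z)|\le C(1+|z|)$.

By Lemma 1, the left side of (9) with $h=h_*$ is at most $\beta_n|z-z'|/2$. Taking fourth roots in (8) and using Hölder's inequality, we get
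$$\mathbb E|X_n(z)-X_n(z')|^{1/2}\le(4\beta_n|z-z'|)^{1/4}\big\{\mathbb E\langle X_n(z)\rangle+\mathbb E\langle X_n(z')\rangle\big\}^{3/4}.$$
This proves (5).

Let $B_n=T_{\varepsilon_0}\cdots T_{\varepsilon_{1-n}}(0)$. By (5), $\sum_n\mathbb E|B_{n+1}-B_n|^{1/2}<\infty$. So $B_n$ converges almost surely, and the limit is integrable by Fatou's lemma. By continuity of $T_e$, its time shifts form a causal stationary solution.

In any stationary solution, the variables $Z_{-n}$ are tight and independent of the later innovations. So (5) gives $Z_0-B_n\to0$ in probability, which proves uniqueness. Integrating (5) over two stationary initial states gives (4).

(b) Let $\pi$ be the law of $Z_0$ in an integrable stationary solution. Note that $\iota,A\iota,\dots,A^{q-1}\iota$ span $\mathbb R^q$.

*Step 1: $A^n\to0$.* Let $\ell A=\zeta\ell$ for a nonzero complex row vector $\ell$. Then $\ell\iota\ne0$, and
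$$\ell Z_1=\zeta\,\ell Z_0+\varepsilon_1\sigma(Z_0)\,\ell\iota.$$
Since $\langle\cdot\rangle$ is strictly convex on $\mathbb C$, we have $\mathbb E\langle\ell Z_0\rangle=\mathbb E\langle\ell Z_1\rangle>\mathbb E\langle\zeta\ell Z_0\rangle$. Hence $|\zeta|<1$. In particular, $\mathbb EZ_0=0$.

*Step 2: a lower bound for sublinear functions.* Suppose that $\ell Z_0=0$ almost surely for a real row vector $\ell$. The recursion gives $\ell\iota=0$ and $\ell AZ_0=0$. Repeating the argument gives $\ell A^j\iota=0$ for all $j$, so $\ell=0$. Since $Z_0$ is centered, it follows that
$$c:=\min_{|\ell|=1}\mathbb E(\ell Z_0)^+>0.$$
Let $u\ge0$ be sublinear, that is, convex and positively homogeneous, and put $\|u\|=\max_{|z|=1}u(z)$. A subgradient $\ell$ at a maximizer satisfies $|\ell|\ge\|u\|$ and $u(z)\ge(\ell z)^+$. Thus
$$\int u\,d\pi\ge c\|u\|.\tag{11}$$

*Step 3: a limiting function.* Since $a_0=0$ and $\sigma_0\le\sigma$, monotonicity in (10) gives $Q_0h\le Qh$ for $h\in\mathcal C$. By induction, $Q_0^nh\le Q^nh$. The functions $u_n(z)=\mathbb E|Z_n^0(z)|$ are sublinear, and therefore $\int u_n\,d\pi\le\mathbb E|Z_0|$. By (11), their Lipschitz constants $\|u_n\|=\beta_n$ are bounded.

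Suppose that $\beta_n\ge1$ for all $n$, and put $u=\limsup_nu_n$. Then $u$ is sublinear, and $\|u\|\ge1$ by equicontinuity. The reverse Fatou lemma gives $u\le Q_0u\le Qu$. Since $\pi$ is invariant, $Qu=u$ holds $\pi$-almost everywhere.

*Step 4: a contradiction.* Fix $z$ with $Qu(z)=u(z)$, and let $w\in\mathbb R^q$. For small $t>0$ we have $\sigma_0(z+tw)<\sigma(z)$. By monotonicity in (10),
$$u(z+tw)\le Q_0u(z+tw)\le\mathbb E\,u(T_\varepsilon z+tAw).$$
The two ends agree at $t=0$. By dominated convergence, the one-sided directional derivatives therefore satisfy
$$u'(z;w)\le\mathbb E\,u'(T_\varepsilon z;Aw).$$
For $\pi$-almost every $z$, the trajectory from $z$ stays in $\{Qu=u\}$ almost surely. We may thus iterate, starting from $w=z$:
$$u(z)=u'(z;z)\le\mathbb E\,u'(Z_n(z);A^nz)\le\|u\|\,|A^nz|\to0.$$
Hence $\int u\,d\pi=0$, contrary to (11). ♢

The remaining proofs use the following elementary fact.

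**Lemma 3.** *If real random variables $W,W'$ have the same law and $\mathbb E(W'-W)^+<\infty$, then $\mathbb E(W'-W)=0$.*

*Proof.* Truncate both variables at $\pm K$. The difference has mean zero, and its positive and negative parts increase with $K$ to those of $W'-W$. ♢

Put $\xi_n=b_1\varepsilon_n$ and $\omega=b_0/b_1$, so that (6) becomes
$$X_n=a_0+aX_{n-1}+\xi_n\sqrt{\omega^2+X_{n-1}^2}.\tag{12}$$
Both counterexamples use the same type of innovation. Let $U$ have a $C^\infty$ density with compact support. Let $Y$ be nondegenerate normal with mean $-\mathbb EU$. For $r\in(0,1/2)$ put $\kappa=(1-r)/r$, and let
$$\xi=\begin{cases}U&\text{with probability }1-r\quad(\text{an ordinary step}),\\ \kappa Y&\text{with probability }r\quad(\text{a shock}).\end{cases}\tag{13}$$
With $b_1^2=\mathbb E\xi^2$, the variable $\varepsilon=\xi/b_1$ has all the properties required in a regular model.

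The function $\chi(t)=\mathbb E\log|t+Y|$ is continuous, and $\chi(t)-\log|t|\to0$ as $|t|\to\infty$. So $\chi(t)-\log(1+|t|)$ is bounded. For fixed $a\ne0$ and all $s\ne0$,
$$\mathbb E\log|a+s\kappa Y|=\log|s\kappa|+\chi\big(a/(s\kappa)\big)\ge-C,\tag{14}$$
where $C$ does not depend on $s$ or $r$. This expression tends to $\log|a|$ as $s\to0$. The function $s\mapsto\mathbb E\log|a+sU|$ is also continuous, since $U$ has a bounded density with compact support. Hence $G(s)=\mathbb E\log|a+s\xi|$ is continuous on $[-1,1]$.

A positive Lyapunov exponent is a classical obstruction to synchronization; see Ledrappier and Young (1988), and Sorokin (2011) for volatility filters. We give a direct proof in the form needed here.

**Lemma 4.** *Consider (12) with $a\ne0$ and innovations (13). Suppose that there is an invariant law $\pi$ with $\int\log(1+|x|)\,\pi(dx)<\infty$, and that*
$$\lambda:=\int G\big(x/\sqrt{\omega^2+x^2}\big)\,\pi(dx)>0.$$
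*Then the stationary solution is diffuse.*

*Proof.* The density of $\xi$ is positive and bounded, so $\pi$ is unique and has a bounded density. Put
$$s(x,x')=\frac{x+x'}{\sqrt{\omega^2+x^2}+\sqrt{\omega^2+x'^2}}\in(-1,1).$$
For the coupled pair, $D_n=\log|X_n-X_n'|$ satisfies $\mathbb E|D_0|<\infty$ and
$$D_{n+1}-D_n=\log|a+s(X_n,X_n')\,\xi_{n+1}|.$$
These increments have uniformly bounded conditional first absolute moments. By Lemma 2,
$$\mathbb ED_{n+1}-\mathbb ED_n\to\int G(s(x,x'))\,\nu(dx,dx').$$

Distinct points remain distinct almost surely. So the restrictions of $\nu$ to the diagonal and to its complement are both invariant. The off-diagonal part contributes zero to the integral, by Lemma 3 applied to $\log|x-x'|$. If the diagonal has mass $d$, it contributes $d\lambda$, by uniqueness of $\pi$.

Therefore $\mathbb ED_n/n\to d\lambda$. But $\mathbb ED_n\le2\mathbb E\log(1+|X_0|)$ for all $n$, so $d=0$. ♢

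*Proof of Theorem 3.* Write $a=-b$. Choose $0<\eta<\min(b/2,1/4)$ such that
$$\lambda_0:=\frac{\log(1+b)}{2b+2}+\log(1-2\eta)>0.$$
Let $U$ be supported in $[b+1-2\eta,\,b+1-\eta]$, let $Y$ have variance one, and take $\omega=r$. We let $r\to0$.

Put $v(x)=x^++Kx^-$ with $K=(1+2b)/(1-\eta)$. This function is subadditive, and
$$v(ax+U|x|)\le(1-\eta)v(x),\qquad v(ax+e|x|)\le K(b+|e|)v(x)\quad(e\in\mathbb R).$$
Also $|X_1(x)-ax-\xi_1|x||\le1+r|\xi_1|$. Hence
$$\mathbb E\,v(X_1(x))^p\le\big\{(1-\eta)^p+\mathcal O(r^{1-p})\big\}v(x)^p+C,$$
uniformly in $x$ and $r$. The transition density is positive and continuous. So for small $r$ the chain is geometrically ergodic (Meyn and Tweedie (1993), Theorem 15.0.1), and its invariant laws $\pi_r$ have uniformly bounded $p$th moments.

Take a sequence $r\to0$ along which $\pi_r$ converges weakly to some $\pi_0$. On each bounded Lipschitz function, the transition operators converge uniformly to that of the random tent map
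$$x\mapsto-1-bx+U|x|.$$
So $\pi_0$ is invariant for this map. It is carried by $[-1,\infty)$. It has no atom at $0$, since the image of any given point is almost surely nonzero. For $x\ge-1$, the increment of the tent map is at most $-1+(2b+2)\mathbf 1(x<0)$. Lemma 3 gives
$$\pi_0((-\infty,0))\ge\frac1{2b+2}.$$

By (14), shocks contribute at least $-Cr$ to $\lambda$. Moreover $x/\sqrt{r^2+x^2}\to\operatorname{sgn}x$ uniformly outside any neighborhood of $0$. Along the chosen sequence, therefore,
$$\liminf\lambda\ge\pi_0((-\infty,0))\,\mathbb E\log(U+b)+\pi_0((0,\infty))\,\mathbb E\log(U-b)\ge\lambda_0.$$
Lemma 4 applies for some $r>0$. ♢

*Proof of Theorem 4.* Rescale so that $\omega=1$, and put $R_e(x)=ax+e\langle x\rangle$. We measure expansion in the coordinate $\operatorname{arsinh}x$; for the general use of such changes of metric, see Steinsaltz (1999). In this coordinate the absolute derivative of $R_e$ is
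$$J(x,e)=\frac{|R_e'(x)|\,\langle x\rangle}{\langle R_e(x)\rangle}.$$
The identity $(a\langle x\rangle+ex)^2-(ax+e\langle x\rangle)^2=a^2-e^2$ gives
$$J(x,e)^2=1+\frac{a^2-1-e^2}{\langle R_e(x)\rangle^2}.\tag{15}$$

(a) Let $|a|\le1$. By (15), the distance $|\operatorname{arsinh}x-\operatorname{arsinh}x'|$ never increases. It decreases strictly when $x\ne x'$ and $e\ne0$. Under the invariant law $\nu$ of Lemma 2 this distance is stationary, so it must vanish. Hence the solution is causal.

(b) Choose $a-1<c_1<c_2<\sqrt{a^2-1}$, and let $U$ be supported in $[-c_2,-c_1]$. By (15), every ordinary step has $J>1$. Define
$$v_+=-\mathbb E\log(a+U)>0,\qquad v_-=\mathbb E\log(a-U)>0,\qquad\theta_*=\frac{v_-}{v_++v_-}.$$
Since $\mathbb EY>0$, we can fix its variance so that $\theta:=\mathbb P(Y>0)>\theta_*$. Again let $r\to0$.

We use Theorem 3.2 and Example 4.1 of Cline and Pu (2004). Suppose that $\xi$ has a finite moment of positive order and a density $f_\xi$ that is locally bounded away from zero, with $(1+|u|)f_\xi(u)$ bounded. Their result states that the chain is geometrically ergodic, with a finite moment of some positive order, provided that
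$$\frac{\mathbb P(\xi>a)\,\mathbb E\log|a+\xi|+\mathbb P(\xi<-a)\,\mathbb E\log|a-\xi|}{\mathbb P(|\xi|>a)}<0.$$
The law (13) meets these assumptions, and the displayed quantity tends to $-\theta v_++(1-\theta)v_-<0$.

For small $r$, let $X_n$ be the stationary solution and put $S=X_0/\langle X_0\rangle$. Since $\mathbb E\log\langle X_1\rangle=\mathbb E\log\langle X_0\rangle$,
$$\lambda=\mathbb E\log J(X_0,\xi_1).$$
We show that ordinary steps contribute at least a constant times $r$, while shocks cost only $o(r)$.

*Step 1: the process is usually large.* Put $\eta=c_1-a+1>0$. An ordinary step satisfies $X_1\le X_0-\eta\langle X_0\rangle$. It therefore decreases $\arctan X_0$ by at least $\eta(1+\eta)^{-2}/\langle X_0\rangle$. A shock changes $\arctan X_0$ by a bounded amount. By stationarity,
$$\mathbb E(1-S^2)\le\mathbb E\langle X_0\rangle^{-1}=\mathcal O(r).\tag{16}$$

*Step 2: the cost of shocks.* We have
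$$\langle X_1\rangle^2/\langle X_0\rangle^2=1-S^2+(aS+\xi_1)^2.\tag{17}$$
At a shock, the square root of (17) lies between $|aS+\kappa Y|$ and $1+a+\kappa|Y|$. Hence
$$\mathbb E\big[\log(\langle X_1\rangle/\langle X_0\rangle)\,\big|\,\text{shock}\big]=\log\kappa+\chi(0)+o(1).\tag{18}$$
For $1/2\le|s|\le1$, the expression in (14) equals $\log\kappa+\log|s|+\chi(0)+o(1)$, uniformly in $s$. For $|s|<1/2$ it is at least $-C$. By (16), $\mathbb P(|S|<1/2)=\mathcal O(r)$ and $|S|\to1$ in probability. Since $r\log\kappa\to0$,
$$\mathbb E\log|a+S\kappa Y|\ge\log\kappa+\chi(0)-o(1).$$
Together with (18), this gives
$$\mathbb E[\log J(X_0,\xi_1)\,|\,\text{shock}]\ge-o(1).\tag{19}$$

*Step 3: the mass of the positive half-line.* By (17), the mean increment of $\log\langle X_n\rangle$ at an ordinary step, given $S=s$, is a continuous function of $s\in[-1,1]$ that does not depend on $r$. It equals $-v_+$ at $s=1$ and $v_-$ at $s=-1$. By (18), shocks contribute $\mathcal O(r\log\kappa)=o(1)$ to the overall mean increment, which is zero. Hence
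$$\mathbb P(X_0>0)\to\theta_*.$$

*Step 4: the gain from crossing the origin.* Let $E$ be the event that the step is ordinary and $X_0>0\ge X_1$. An ordinary step from $X_0\le0$ gives $X_1<0$, while a shock with $\kappa Y>a$ gives $X_1>0$. Therefore
$$\mathbb P(X_1>0)\ge(1-r)\mathbb P(X_0>0)-\mathbb P(E)+r\,\mathbb P(\kappa Y>a).$$
By stationarity and Step 3, $\mathbb P(E)\ge r\{\theta-\theta_*-o(1)\}$.

On $E$ we have $0\ge X_1\ge aX_0-c_2(1+X_0)\ge-c_2$. So (15) gives $J\ge a/\langle c_2\rangle>1$ there. All other ordinary steps have $J>1$. With (19), we conclude that
$$\lambda\ge r\Big\{(\theta-\theta_*)\log\frac a{\langle c_2\rangle}-o(1)\Big\}>0$$
for small $r$. Lemma 4 completes the proof. ♢
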